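\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SPS}{\texttt{SPS}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{A Short Proof for the Generalized Polyak Stepsize:\\ One Parabola and a Free Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Orabona and D'Orazio proved a single convergence theorem for a family of clipped stochastic Polyak stepsizes. It covers Lipschitz losses, self-bounded losses, and quadratic growth, without interpolation. Their proof uses the approximate local curvature of a squared surrogate and, for Lipschitz losses, an auxiliary convex function, its inverse, and two applications of Jensen's inequality. We give a proof that uses none of these tools. The clipped stepsize maximizes a parabola on an interval, so \emph{in the analysis it can be replaced by any constant in that interval}. Each bound of the theorem comes from one choice of this constant. The argument also sharpens the Lipschitz and H\"older bounds. Along the way, we correct a misprint in the linear rate.
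\end{abstract}

\section{Introduction}

The stepsize of \citet{Polyak69} adapts to the regularity of a convex function without being told its Lipschitz or smoothness constant. In stochastic problems, it is usually computed from a sampled loss and clipped at a level $\gamma>0$. For non-negative convex losses $h_t$ and subgradients $\bg_t\in\partial h_t(\bx_t)$, this gives the \emph{generalized Polyak stepsize}
\begin{equation}
\label{eq:update}
\bx_{t+1}=\bx_t-s_t\bg_t,\qquad s_t=\min\left(\frac{h_t(\bx_t)}{\|\bg_t\|^2},\gamma\right).
\end{equation}
If $\bg_t=\boldsymbol{0}$, we put $s_t=\gamma$, and the iterate stays where it is. This is Algorithm~1 of \citet{OrabonaD25}, whose parameter $\eta_t$ is related to ours by $s_t=\eta_t h_t(\bx_t)$.

The main convergence result of that paper \citep[Theorem~3]{OrabonaD25} shows that \eqref{eq:update} works for both Lipschitz and self-bounded losses. The difficulty is that $s_t$ is correlated with the loss and, in the Lipschitz case, has no positive lower bound. The usual estimate of the progress in one step is $s_th_t(\bx_t)=\min(h_t(\bx_t)^2/\|\bg_t\|^2,\gamma h_t(\bx_t))$, which is not convex in the loss and so is awkward to average. This raises a question: \emph{Can the random stepsize be removed from the analysis before any average is taken?}

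\noindent\textbf{Contributions.} We show that it can. The stepsize $s_t$ is the maximizer of
\[
p_t(c)=2c\,h_t(\bx_t)-c^2\|\bg_t\|^2,\qquad 0\le c\le\gamma,
\]
and \emph{for fixed $c$ this expression is linear in the loss and in the squared norm of the subgradient}. We therefore average first and choose $c$ last. Section~\ref{sec:main} proves the whole theorem in this way, starting from the definition of a subgradient, with the same hypotheses and the same or better constants. The linear rate is false as printed, and we prove the form given by the recursion in the original proof (Remark~\ref{rem:misprint}). Section~\ref{sec:more} obtains the two additional convergence results of \citep[Appendix~D]{OrabonaD25} from the same inequality.

\section{Related Work}
\label{sec:rel}

That the unclipped stepsize optimizes a quadratic bound on the distance to a solution goes back to \citet{Polyak69}. It is a standard way of deriving the method \citep{GarrigosG23,Gower25,Kunstner26}. For its adaptivity to different function classes, see \citep{HazanK19,He25}.

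\noindent\textbf{Stochastic variants.} Clipped stochastic Polyak steps appear in \citep{AsiD19,Berrada20,Loizou21,Orvieto22}. For smooth losses, \citet{Loizou21} argue directly from a constant lower bound on the stepsize. That argument is already short, and our treatment of self-bounded losses is close to it, but the lower bound is unavailable for Lipschitz losses. \citet{OikonomouL26} handle Lipschitz losses with a different algorithm, which safeguards the denominator of the stepsize.

\noindent\textbf{Surrogates and inversion.} The proof in \citep{OrabonaD25} is the only earlier one we know of the entire theorem. It establishes an approximate curvature inequality for $\frac12h_t^2$, and then a one-step lemma for functions with such curvature. For $G$-Lipschitz losses, it bounds the progress from below by $\gamma B(h_t(\bx_t))$, where $B(z)=z^2/(z+\gamma G^2)$. It then checks that $B$ is convex, applies Jensen's inequality over time, computes and bounds $B^{-1}$, and applies Jensen's inequality over the samples. The H\"older case needs two further auxiliary functions. \citet{Gower25} also invert a convex function in their analysis of an unclipped variant.

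\noindent\textbf{Comparison with a fixed step.} In online learning, \eqref{eq:update} is a Passive-Aggressive update \citep{Crammer06}. The idea that an optimized update does at least as well on a dual objective as a fixed one is used by \citet{ShalevS06} and, for truncated linear models, by \citet{ChenO23}. We borrow this idea. Closest to our work, \citet{Schaipp26} build on \citet{AsiD19} and bound the suboptimality of \eqref{eq:update} by a stability index $\delta_t=s_t(1-\frac{s_t}{2\gamma})\|\bg_t\|^2$. Since $2\gamma(h_t(\bx_t)-\delta_t)=p_t(s_t)$, their one-step inequality is our Lemma~\ref{lemma:step} with the maximum over $c$ evaluated. Their comparison with SGD is the case $c=\gamma$, and it already gives \eqref{eq:sgd} below.

So, we do not claim the one-step inequality as new. Our contribution is the proof of the full theorem obtained by keeping $c$ free through the expectation and then tuning it to the averaged loss.

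\section{Definitions and Notation}

Norms are Euclidean. A vector $\bg$ belongs to $\partial f(\bx)$ when $f(\bx)\le f(\by)+\langle\bg,\bx-\by\rangle$ for every $\by\in\R^d$. Subgradients of a $G$-Lipschitz function on $\R^d$ have norm at most $G$. The constants $G,L,\mu,\gamma$ are positive and finite, unless we say otherwise.

\begin{definition}
A function $f:\R^d\to\R$ is $L$-self-bounded if $\|\bg\|^2\le2L(f(\bx)-\inf f)$ for all $\bx$ and all $\bg\in\partial f(\bx)$. It has $\mu$-quadratic growth around $\bx^\star$ if $f(\bx)-f(\bx^\star)\ge\frac\mu2\|\bx-\bx^\star\|^2$ for all $\bx$.
\end{definition}

Throughout, $h:\R^d\times\mathcal S\to\R_{\ge0}$ is convex in its first argument, the samples $\bxi_1,\bxi_2,\dots$ are i.i.d., $h_t=h(\cdot,\bxi_t)$, and $H(\bx)=\E[h(\bx,\bxi_1)]$. The function $h$ and the choice of subgradients are measurable. Since $\bx_t$ is independent of $\bxi_t$, we have $\E[h_t(\bx_t)]=\E[H(\bx_t)]$. The starting point $\bx_1$ is fixed; a random one independent of the samples is handled by conditioning. The comparator $\bx^\star$ is \emph{any} point with $H(\bx^\star)<\infty$. For $T\ge1$, we write
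\[
M=\frac1T\sum_{t=1}^T\E[H(\bx_t)],\qquad
V=\frac1T\sum_{t=1}^T\E[\|\bg_t\|^2],\qquad
A=\frac{\|\bx_1-\bx^\star\|^2}{T}+2\gamma H(\bx^\star),
\]
and $r_t=\E[\|\bx_t-\bx^\star\|^2]$. A priori $M$ and $V$ may be infinite, and we use $0\cdot\infty=0$.

\section{The Polyak Stepsize Can Be Replaced by a Constant}
\label{sec:main}

We begin with an inequality in which $s_t$ does not appear.

\begin{lemma}
\label{lemma:step}
For every $t$ and every $c\in[0,\gamma]$, the update \eqref{eq:update} satisfies
\begin{equation}
\label{eq:step}
2c\,h_t(\bx_t)-c^2\|\bg_t\|^2\le\|\bx_t-\bx^\star\|^2-\|\bx_{t+1}-\bx^\star\|^2+2\gamma h_t(\bx^\star)~.
\end{equation}
\end{lemma}
\begin{proof}
The left-hand side is $p_t(c)$. Its derivative is $2(h_t(\bx_t)-c\|\bg_t\|^2)$, so its maximum on $[0,\gamma]$ is attained at $s_t$. By the definition of a subgradient and by expanding $\|\bx_t-s_t\bg_t-\bx^\star\|^2$,
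\begin{align*}
p_t(c)\le p_t(s_t)
&\le2s_th_t(\bx^\star)+2s_t\langle\bg_t,\bx_t-\bx^\star\rangle-s_t^2\|\bg_t\|^2\\
&=2s_th_t(\bx^\star)+\|\bx_t-\bx^\star\|^2-\|\bx_{t+1}-\bx^\star\|^2~.
\end{align*}
Now use $s_t\le\gamma$ and $h_t(\bx^\star)\ge0$.
\end{proof}

The next statement contains the four bounds of \citep[Theorem~3]{OrabonaD25}, in their original order. The second one has been divided by $T$. The middle terms in \eqref{eq:sgd} and \eqref{eq:lip} strengthen the original bounds.

\begin{theorem}[Convergence of the generalized Polyak stepsize]
\label{thm:main}
Run \eqref{eq:update} for $T$ steps.
\begin{itemize}
\item If the losses $h(\cdot,\bxi)$ are $L$-self-bounded and $m=\min(\frac1{2L},\gamma)$, then
\begin{equation}
\label{eq:smooth}
mM\le\frac{\|\bx_1-\bx^\star\|^2}{T}+2\gamma H(\bx^\star)
\end{equation}
and
\begin{equation}
\label{eq:sgd}
mM\le\gamma M\le\frac{\|\bx_1-\bx^\star\|^2}{2T}+\gamma H(\bx^\star)+\frac{\gamma^2V}{2}~.
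\end{equation}
\item If the losses are $G$-Lipschitz, then
\begin{equation}
\label{eq:lip}
M\le\max\left(\frac A\gamma,G\sqrt A\right)
\le\frac{\|\bx_1-\bx^\star\|^2}{\gamma T}+2H(\bx^\star)+\frac{G\|\bx_1-\bx^\star\|}{\sqrt T}+G\sqrt{2\gamma H(\bx^\star)}~.
\end{equation}
\item If the losses are $L$-self-bounded and $H$ has $\mu$-quadratic growth around $\bx^\star$, then
\begin{equation}
\label{eq:linear}
r_{T+1}\le(1-a)^Tr_1+b\,\frac{1-(1-a)^T}{a}\,H(\bx^\star),
\end{equation}
where $a=\mu m/2\in(0,1]$ and $b=2\gamma-m$.
\end{itemize}
\end{theorem}
\begin{proof}
Taking $c=0$ in \eqref{eq:step} shows that every $r_t$ is finite. Taking expectations in \eqref{eq:step} and averaging over $t$, the distances telescope and we obtain
\begin{equation}
\label{eq:avg}
2cM\le A+c^2V,\qquad\forall c\in[0,\gamma]~.
\end{equation}

\emph{Choose $c=\gamma$.} Then \eqref{eq:avg} is the last inequality in \eqref{eq:sgd}. The first one is $m\le\gamma$.

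\emph{Choose $c=\min(M/G^2,\gamma)$} for Lipschitz losses. Here $V\le G^2$, so $M$ is finite by \eqref{eq:avg}, and $c^2V\le cM$. Hence $cM\le A$, which means that $M^2\le G^2A$ or $\gamma M\le A$. This is the first inequality in \eqref{eq:lip}. For the second, bound the maximum by the sum and use $\sqrt{y+z}\le\sqrt y+\sqrt z$.

\emph{Choose $c=m$} for self-bounded losses. Since $\inf h_t\ge0$, we have $m\|\bg_t\|^2\le h_t(\bx_t)$, and \eqref{eq:step} gives
\begin{equation}
\label{eq:rec}
m\,\E[H(\bx_t)]\le r_t-r_{t+1}+2\gamma H(\bx^\star)~.
\end{equation}
Averaging over $t$ proves \eqref{eq:smooth}. Under quadratic growth, the left-hand side of \eqref{eq:rec} is at least $mH(\bx^\star)+ar_t$, so
\[
0\le r_{t+1}\le(1-a)r_t+bH(\bx^\star)~.
\]
For $t=1$ this holds for starting points arbitrarily far from $\bx^\star$, which forces $a\le1$. We can therefore iterate it, and the geometric sum gives \eqref{eq:linear}.
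\end{proof}

As in \citep{OrabonaD25}, specific algorithms for a loss $f(\bx,\bxi)$ correspond to specific choices of $h$. Subtracting from $f(\cdot,\bxi)$ its infimum gives \SPS$_{\max}$ \citep{Loizou21}, subtracting a lower bound gives \SPS$_{\max}^\ell$ \citep{Orvieto22}, and $h(\bx,\bxi)=(f(\bx,\bxi)-f(\bx^\star,\bxi))_+$ with $\gamma=\infty$ gives \SPS$_+$ \citep{GarrigosGS23}.

\begin{remark}[No clipping]
\label{rem:infinite}
If $H(\bx^\star)=0$, then $h_t(\bx^\star)=0$ almost surely and we may take $\gamma=\infty$. In this case $\bg_t=\boldsymbol0$ implies $h_t(\bx_t)=0$, and we then put $s_t=0$. The proofs above give \eqref{eq:step} and \eqref{eq:avg} for all finite $c\ge0$, and hence \eqref{eq:smooth}, \eqref{eq:lip}, and \eqref{eq:linear}. All terms containing $h_t(\bx^\star)$, $H(\bx^\star)$, or $1/\gamma$ are read as zero.
\end{remark}

\begin{remark}[The misprint]
\label{rem:misprint}
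In \citep{OrabonaD25}, the right-hand side of \eqref{eq:linear} is printed as $a^{T+1}r_1+b\frac{1-a^{T+1}}{1-a}H(\bx^\star)$. This cannot hold. Take $h(x,\bxi)=x^2/2$, $L=\mu=1$, $\gamma=1/4$, and $x_1=1$. Then $x_{t+1}=\frac34x_t$, so $r_{T+1}=(9/16)^T$, while the printed bound is $8^{-(T+1)}$. The original proof reaches the same recursion as ours, and the slip is only in unrolling it. One could also repair the printed formula by exchanging $a$ with $1-a$ and keeping the exponent $T+1$. Appendix~\ref{sec:exponent} shows that this version is true as well.
\end{remark}

\begin{remark}[Where the surrogate went]
For $\bg_t\ne\boldsymbol0$, the unconstrained maximum of $p_t$ is $h_t(\bx_t)^2/\|\bg_t\|^2$. The squared loss thus appears once the maximum is evaluated, and the non-convex minimum appears once $p_t(s_t)$ is weakened to $s_th_t(\bx_t)$. We make the same weakening only after averaging, when it concerns deterministic numbers. Indeed, $c=\min(M/G^2,\gamma)$ is the rule \eqref{eq:update} applied to the loss $M$ and the gradient norm $G$.
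\end{remark}

\section{Beyond the Main Theorem: H\"older Losses and \SPS$_+$}
\label{sec:more}

Inequality \eqref{eq:avg} uses no regularity of the losses. If $V<\infty$, then $M<\infty$, and we can choose $c=\min(M/V,\gamma)$, or $c=\gamma$ when $V=0$. As before $cM\le A$, that is,
\begin{equation}
\label{eq:general}
M\le\max\left(\frac A\gamma,\sqrt{AV}\right).
\end{equation}
To treat a new class of losses, it only remains to bound $V$. For example, \eqref{eq:lip} needs just the second-moment condition $V\le G^2$.

In the two results below, $\|\bg_t\|^2\le Kh_t(\bx_t)+Z_t$ for a constant $K>0$ and an integrable $Z_t\ge0$. Then \eqref{eq:step} with $c=\min(1/K,\gamma)$ shows that $h_t(\bx_t)$ is integrable. So $V<\infty$ and \eqref{eq:general} applies.

\begin{cor}[H\"older-self-bounded losses]
Let $\nu\in[0,1]$ and $K>0$. Suppose that $\|\bg\|^2\le Kh(\bx,\bxi)^{\frac{2\nu}{1+\nu}}$ for all $\bx$, $\bxi$, and $\bg\in\partial h(\bx,\bxi)$. Then
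\[
M\le\max\left(\frac A\gamma,(KA)^{\frac{1+\nu}2}\right).
\]
\end{cor}
\begin{proof}
Let $q=\frac{2\nu}{1+\nu}\in[0,1]$. Since $z^q\le1+z$, we can take $Z_t=K$. Concavity of $z^q$ gives $V\le KM^q$. By \eqref{eq:general}, either $M\le A/\gamma$ or $M^{2-q}\le KA$, and $2-q=\frac2{1+\nu}$.
\end{proof}

The $(L_\nu,\nu)$-H\"older-self-bounded losses of \citep[Appendix~D]{OrabonaD25} satisfy this hypothesis with $K=(1+1/\nu)^{\frac{2\nu}{1+\nu}}L_\nu^{\frac2{1+\nu}}$. The bound proved there is the larger quantity $2A/\gamma+(2KA)^{\frac{1+\nu}2}$. The other result in that appendix is the following guarantee of \citet{Gower25}.

\begin{cor}[\SPS$_+$]
Let each $f(\cdot,\bxi)$ be convex and $L$-self-bounded, let $\bx^\star$ minimize $F(\bx)=\E[f(\bx,\bxi)]$, and assume that $\Delta=\E[f(\bx^\star,\bxi)-\inf_{\bx}f(\bx,\bxi)]$ is finite. Then \SPS$_+$ satisfies
\[
\frac1T\sum_{t=1}^T\E[F(\bx_t)]-F(\bx^\star)\le\frac{2L\|\bx_1-\bx^\star\|^2}T+\frac{\sqrt{2L\Delta}\,\|\bx_1-\bx^\star\|}{\sqrt T}~.
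\]
\end{cor}
\begin{proof}
Write $f_t=f(\cdot,\bxi_t)$. A subgradient of $h_t=(f_t-f_t(\bx^\star))_+$ is a subgradient of $f_t$ multiplied by a number in $[0,1]$. Hence $\|\bg_t\|^2\le2L(h_t(\bx_t)+f_t(\bx^\star)-\inf f_t)$, and $V\le2L(M+\Delta)$. By Remark~\ref{rem:infinite}, \eqref{eq:general} reads $M^2\le AV$ with $A=\|\bx_1-\bx^\star\|^2/T$. Solving $M^2\le2LA(M+\Delta)$ gives $M\le2LA+\sqrt{2L\Delta A}$. Finally, $F-F(\bx^\star)\le H$.
\end{proof}

\section{Discussion and Limitations}

The guarantees of the generalized Polyak stepsize follow from the fact that one run of the algorithm satisfies \eqref{eq:avg} for all $c\in[0,\gamma]$ at once. The constant is tuned in the proof, so the algorithm never needs to know it. Since Lemma~\ref{lemma:step} holds for arbitrary sequences of non-negative convex losses, omitting the expectations turns \eqref{eq:smooth}--\eqref{eq:lip} into bounds on the cumulative loss in online learning.

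The saving is largest for Lipschitz and H\"older losses. For self-bounded losses a short argument was already available, and the benefit is that this case now follows from the same inequality as the others. Our comparison is between one-step bounds along the Polyak trajectory, and it does not say that this trajectory beats the one of SGD. We also do not claim that the constants are optimal, and we do not revisit the non-convergence examples of \citep{OrabonaD25}.

\appendix

\section{The Linear Rate with Exponent $T+1$}
\label{sec:exponent}

This appendix is not used elsewhere in the paper. It proves the alternative reading mentioned in Remark~\ref{rem:misprint}, which does not follow from the recursion in \citep{OrabonaD25}.

\begin{proposition}
Under the hypotheses of \eqref{eq:linear}, for every $T\ge1$ we have
\[
r_{T+1}\le(1-a)^{T+1}r_1+b\,\frac{1-(1-a)^{T+1}}a\,H(\bx^\star)~.
\]
\end{proposition}
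\begin{proof}
Fix $\by$ and let $\varphi(\tau)=h_t(\bx^\star+\tau(\by-\bx^\star))$. This function is convex on $\R$, hence absolutely continuous on $[0,1]$, and self-boundedness gives $|\varphi'|\le\sqrt{2L\varphi}\,\|\by-\bx^\star\|$ almost everywhere. Integrating the derivative of $\sqrt{\varphi+\epsilon}$ and letting $\epsilon\downarrow0$, we get $\sqrt{h_t(\by)}\le\sqrt{h_t(\bx^\star)}+\sqrt{L/2}\,\|\by-\bx^\star\|$. Therefore
\[
h_t(\bx_t)+\langle\bg_t,\by-\bx_t\rangle\le h_t(\by)\le2h_t(\bx^\star)+L\|\by-\bx^\star\|^2~.
\]
Setting $\by=\bx^\star+\frac1{2L}\bg_t$ and using $m\le\frac1{2L}$ gives $\langle\bg_t,\bx_t-\bx^\star\rangle\ge h_t(\bx_t)-2h_t(\bx^\star)+\frac m2\|\bg_t\|^2$. Since $m\le s_t\le\gamma$ and $s_t\|\bg_t\|^2\le h_t(\bx_t)$,
\begin{align*}
\|\bx_t-\bx^\star\|^2-\|\bx_{t+1}-\bx^\star\|^2
&\ge2s_th_t(\bx_t)-(s_t-m)s_t\|\bg_t\|^2-4s_th_t(\bx^\star)\\
&\ge(s_t+m)h_t(\bx_t)-4\gamma h_t(\bx^\star)
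\ge2m\,h_t(\bx_t)-4\gamma h_t(\bx^\star)~.
\end{align*}
Expectations and quadratic growth now give $r_{t+1}\le(1-2a)r_t+2bH(\bx^\star)$. As in the proof of Theorem~\ref{thm:main}, distant starting points force $2a\le1$.

Let $R=bH(\bx^\star)/a$, so that the claim reads $r_{T+1}-R\le(1-a)^{T+1}(r_1-R)$. If $r_1\le R$, it follows from \eqref{eq:linear}, which says that $r_{T+1}-R\le(1-a)^T(r_1-R)$. If $r_1>R$, the new recursion gives $r_{T+1}-R\le(1-2a)^T(r_1-R)$, and $(1-2a)^T\le(1-a)^{2T}\le(1-a)^{T+1}$.
\end{proof}

\end{document}
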